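# On honest confidence intervals for Boolean models with convex grains

Claude

*Autonomous unpublished manuscript*

Running title: Honest intervals for Boolean models

A stationary Boolean model with convex grains is observed in the cube $[0,n]^d$, $d\ge2$. A confidence interval is called honest if it has level $1-\alpha$ for every $n$, every intensity and every grain distribution. We study how short such intervals can be for $\theta_j$, the intensity times the mean $j$th intrinsic volume of a grain. One honest sequence behaves as follows whenever the grain diameter has a finite moment of order greater than $d$. For $j<d/2$ it is asymptotically as short as the Gaussian interval, and for $j=d/2$ its length is still of order $n^{-d/2}$. For $j>d/2$ its length is asymptotic to $\gamma_j\log(1/\alpha)\,n^{j-d}$, with a geometric constant $\gamma_j$, and a randomized version is asymptotically uniformly most accurate. For $j<d$, a second honest sequence shrinks at every model, and for $d\le3$ its length has the best possible order at each individual model. The mean of a valuation field in general admits no shrinking honest interval, but a normalization by the porosity does. The finite-sample corrections are explicit but very conservative.

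Keywords: Bahadur–Savage theorem; Boolean model; curvature measure; decoupling; empirical covariance; honest confidence interval; integrated covariance; intrinsic volumes.

## 1 Introduction

A material is often classified from a single image, by estimating geometric mean values and attaching confidence intervals to them. Let $\Xi\subset\mathbb R^d$, $d\ge2$, be a stationary Boolean model with intensity $\lambda$ and compact convex typical grain $M_0$, observed in $W_n=[0,n]^d$. Pantle, Schmidt and Spodarev (2010) estimate the integrated covariances of valuation fields of $\Xi$ consistently, under a second moment condition on $M_0$. Together with central limit theorems (Pantle *et al.*, 2006; Hug *et al.*, 2016), this gives intervals whose coverage tends to the nominal level at each fixed model. It does not say whether the level is guaranteed in any given window when the grain distribution is unknown.

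We ask which confidence statements can be guaranteed, and at what cost. Let $\mathcal M$ be the class of all Boolean models with convex grains and
$$\mathbb E|M_0\oplus B_1(o)|<\infty. \tag{1}$$
This condition only says that bounded sets meet finitely many grains. The basic parameters are
$$\theta_j=\lambda\,\mathbb EV_j(M_0),\qquad j=0,\dots,d, \tag{2}$$
where $V_j$ is the $j$th intrinsic volume. For isotropic models they correspond one-to-one to the intrinsic volume densities $\overline V_j(\Xi)$; see Schneider and Weil (2008, Section 9.1). Fix $\alpha\in(0,1/2)$. Following Li (1989), we call an interval $I_n$, computed from $\Xi\cap W_n$ and possibly randomized, *honest* for a parameter $\theta$ if
$$P(\theta(P)\in I_n)\ge1-\alpha\qquad\text{for all }P\in\mathcal M. \tag{3}$$

For the mean of independent observations with an arbitrary distribution, (3) rules out every useful interval (Bahadur and Savage, 1956). If the observations lie in a known bounded set, it costs nothing asymptotically (Romano and Wolf, 2000). In the Boolean model the grain size is unrestricted, but a convex grain can place curvature of order at most $n^j$ in the window. This bound competes with the fluctuations of order $n^{d/2}$, and the outcome changes at $j=d/2$.

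Section 3 shows that no honest interval can reliably exclude values which exceed $\theta_j$ by less than $\gamma_j\log(1/\alpha)n^{j-d}$ (Theorem 1). Section 4 constructs an honest interval from the empirical covariance over subwindows, a device studied in Pantle *et al.* (2010, Section 5). If the grain diameter has a moment of order greater than $d$, this interval attains the lower bound, including its constant, for $j>d/2$, and it has the Gaussian length for $j<d/2$ (Theorem 2). The moment condition concerns the length only, never the coverage. Section 5 gives honest intervals for $j<d$ that shrink at every model. If $j\in\{0,1,d-1\}$, their length has the optimal order at each model, however heavy its tails (Theorem 3).

Section 6 returns to valuation fields. Apart from a degenerate case, intervals that shrink to the mean of such a field have worst-case coverage tending to zero. After centring and division by the porosity, honest intervals exist. Under a second moment condition their length is $O_P(1/n)$, which in the plane is the usual rate $|W_n|^{-1/2}$ (Theorem 4). Section 7 contains examples and limitations.

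The ratio estimators that we use are classical; for their limit theory see Molchanov and Stoyan (1994) and Heinrich and Molchanov (1999). The closest non-asymptotic results are the normal approximation bounds of Heinrich (2005) and Hug *et al.* (2016), and the concentration inequalities of Gieringer and Last (2018) and Baci *et al.* (2020). Where these bounds improve with the window, they involve size bounds or higher moments of the unknown grain distribution, so they do not yield shrinking intervals satisfying (3).

## 2 Preliminaries

This section fixes the notation and proves the moment estimates used later. Unexplained facts from stochastic and convex geometry can be found in Schneider and Weil (2008).

### 2.1 Basic notation

We write $|\cdot|$ for volume and for the length of an interval, $B_r(x)$ for a closed ball, $\kappa_i$ for the volume of the $i$-dimensional unit ball, and $\check K=-K$. Cubes are closed and parallel to the axes, and $n\in\mathbb N$. For $u\in(0,1]$, let $z_u$ be the number which the modulus of a standard normal variable exceeds with probability $u$.

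The set $\Xi$ is the union of a stationary Poisson process $\Psi$ of convex particles with intensity measure $\Lambda$. Its porosity is $q=P(o\notin\Xi)=e^{-\theta_d}$, and $D$ is the diameter of $M_0$. The covariance function of the indicator of $\Xi$ vanishes at infinity. Hence the uncovered fraction of a growing cube tends to $q$ in probability.

For $j<d$, the curvature measure $\Phi_j(K,\cdot)$ is nonnegative, locally determined, concentrated on $\partial K$, and has total mass $V_j(K)$. For a cube $Q$ of side $s$,
$$\int\Phi_j(K,Q)\,\Lambda(dK)=\theta_j|Q|,\qquad \Phi_j(K,Q)\le V_j(K\cap Q)\le\tbinom dj s^j\quad\Lambda\text{-a.e.} \tag{4}$$
Define
$$\gamma_j=\sup_K\frac{V_j(K)}{|W_1\oplus\check K|},\qquad j=0,\dots,d, \tag{5}$$
where $K$ runs through the nonempty compact convex sets. Large $j$-dimensional cubes show that $\gamma_j\ge1$, and clearly $\gamma_d=1$. Integrating the inequality in (4) over the translates of $K$ gives $\gamma_j\le\binom dj$. By scaling,
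$$V_j(K)\le\gamma_js^{j-d}\,|Q\oplus\check K|. \tag{6}$$

In fact $\gamma_j=1$ for $j\in\{0,1,d-1,d\}$. Indeed, $|W_1\oplus\check K|$ is the sum of the volumes of the projections of $K$ onto all coordinate subspaces. The one-dimensional terms dominate $V_1(K)$ by monotonicity, and the $(d-1)$-dimensional terms dominate $V_{d-1}(K)$ by Cauchy's projection formula.

### 2.2 Exposed curvature and its integrated covariance

Let $\Phi=\sum_{j<d}c_j\Phi_j$ with constants $c_j\ge0$, not all zero, and put $\theta=\sum_{j<d}c_j\theta_j$. Let $\Xi_K$ be the union of the particles other than $K$. For a cube $Q$ define
$$\begin{aligned}S(Q)&=\sum_{K\in\Psi}\Phi(K,Q\setminus\Xi_K),& A(Q)&=|Q\setminus\Xi|,\\ Z(Q)&=S(Q)-\theta A(Q),& v(Q)&=\int\Phi(K,Q)^2\,\Lambda(dK).\end{aligned} \tag{7}$$
The usual estimator of $\theta$ is $S(W_n)/A(W_n)$.

The exposed curvature $S(Q)$ is almost surely a function of $\Xi\cap Q$. To see this, patch together the curvature measures of $\Xi$ on the set where $\Xi$ is locally convex. The result agrees with $S$ on the points belonging to one particle only. It is dominated by $\sum_{K\in\Psi}\Phi(K,\cdot)$, because support measures of convex bodies agree on common support elements. The remaining points of $\partial\Xi$ lie on the boundaries of two particles, and by the Mecke formula they form a null set for this sum.

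The following lemma bounds the effect of the mutual covering of particles, with upper constants that do not depend on the model. Its proof combines a parity identity with the random splitting familiar from decoupling theory (de la Peña and Giné, 1999).

**Lemma 1.** *Suppose that $\Phi(K,Q)\le b$ for $\Lambda$-almost all $K$, and write $Z=Z(Q)$, $v=v(Q)$. Then*
$$\mathbb EZ=0,\qquad q^2v\le\mathbb EZ^2\le2v,\qquad\mathbb EZ^4\le12v^2+8b^2v. \tag{8}$$

*Proof.* Colour the particles red or blue by independent fair coins, and let $\nu(x)$ be the number of red particles containing $x$. Put
$$Z^*=2\sum_{K\text{ blue}}\int_Q(-1)^{\nu(x)}\,\Phi(K,dx)-\theta\int_Q(-1)^{\nu(x)}\,dx.$$
Given $\Psi$, each particle containing $x$ contributes an independent fair sign to $(-1)^{\nu(x)}$. Therefore
$$\mathbb E\big[(-1)^{\nu(x)}\mid\Psi\big]=\mathbf 1(x\notin\Xi),\qquad\mathbb E\big[2\cdot\mathbf 1(K\text{ blue})(-1)^{\nu(x)}\mid\Psi\big]=\mathbf 1(x\notin\Xi_K),$$
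and so $Z=\mathbb E[Z^*\mid\Psi]$.

Given the red particles, $Z^*$ is a compensated integral with respect to the blue Poisson process, whose intensity measure is $\Lambda/2$. The integrand has modulus at most $2\Phi(K,Q)$. Thus $Z^*$ is conditionally centred, with second cumulant at most $2v$ and fourth cumulant at most $8b^2v$. Jensen's inequality gives all assertions except the lower bound.

Expanding $Z^2$ and applying the Mecke formula to each term yields
$$\mathbb EZ^2=\int_{Q\times Q}P(x\notin\Xi,\ y\notin\Xi)\,\Gamma(d(x,y)), \tag{9}$$
where
$$\Gamma=\int\Phi(K,\cdot)\otimes\Phi(K,\cdot)\,\Lambda(dK)+\iint\Phi(K,\cdot\cap L)\otimes\Phi(L,\cdot\cap K)\,\Lambda(dK)\Lambda(dL).$$
The probability in (9) is at least $q^2$, and $\Gamma(Q\times Q)\ge v$. □

The measure $\Gamma$ is invariant under joint translations. In the coordinates $(x,z)=(x,y-x)$ it therefore has the form $dx\,C(dz)$. For $\Phi=\Phi_j$, define the integrated covariance
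$$\sigma_j^2=q^{-2}\int P(o\notin\Xi,\ z\notin\Xi)\,C(dz).$$

**Lemma 2.** *Let $\Phi=\Phi_j$ and $\mathbb EV_j(M_0)^2<\infty$. Then $\lambda\mathbb EV_j(M_0)^2\le\sigma_j^2<\infty$. Let $Z_t$ be defined by (7) for the model formed by the particles of diameter at most $t\in(0,\infty]$. Then $\mathbb EZ_t(Q)^2/|Q|\to q^2\sigma_j^2$ as $t$ and the side of $Q$ tend to infinity.*

*Proof.* By the Cauchy–Schwarz inequality, the second part of $\Gamma(Q\times Q)$ is at most
$$\iint\Phi(K,Q\cap L)^2\,\Lambda(dL)\Lambda(dK)\le\theta_d\,v(Q).$$
Moreover $v(Q)\le|Q|\lambda\mathbb EV_j(M_0)^2$ and $\Gamma(Q\times Q)=\int|Q\cap(Q-z)|\,C(dz)$. Fatou's lemma shows that $C$ is finite. The first part of $\Gamma$ contributes the mass $\lambda\mathbb EV_j(M_0)^2$ to $C$, which gives the lower bound. As $t\to\infty$, the measures $C$ of the truncated models increase to $C$, and the probabilities in (9) converge pointwise. Dominated convergence completes the proof. □

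Thus the Gaussian interval based on the ratio estimator has asymptotic length $2z_\alpha\sigma_jn^{-d/2}$.

## 3 Lower bounds

There are two ways to change $\theta_j$ without much effect on the observation. One can add rare large grains, or slightly reweight the existing ones. Put
$$w_n=\lambda\,\mathbb E\frac{V_j(M_0)^2}{|W_n\oplus\check M_0|}.$$

**Theorem 1.** *Let $0\le j\le d$, let $I_n$ be honest for $\theta_j$, and let $P\in\mathcal M$. Then*

*(a) $P\big(\theta_j+y\gamma_jn^{j-d}\notin I_n\big)\le\alpha e^y$ for every $y\ge0$;*

*(b) $P\big(|I_n|\ge c\sqrt{w_n}\big)\ge1-2\alpha-c$ for every $c\in(0,1]$.*

*Proof.* (a) Choose $K$ for which the ratio in (5) equals some $\gamma'>0$. Add to $\Psi$ an independent stationary Poisson process of translates of $nK$, with intensity $y\gamma_jn^{-d}/V_j(K)$. The new model $P'$ belongs to $\mathcal M$ and has parameter $\theta'=\theta_j+y\gamma_jn^{j-d}$. With probability $e^{-y\gamma_j/\gamma'}$, no added particle meets $W_n$. Hence
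$$\alpha\ge P'(\theta'\notin I_n)\ge e^{-y\gamma_j/\gamma'}P(\theta'\notin I_n).$$
Now let $\gamma'\to\gamma_j$.

(b) We may assume $w_n>0$. The function $h(K)=cV_j(K)/(\sqrt{w_n}\,|W_n\oplus\check K|)$ is translation invariant, and it is bounded by (6). So $(1+h)\Lambda$ defines a model $P'\in\mathcal M$, with parameter $\theta_j+c\sqrt{w_n}$. For the particles meeting $W_n$, the likelihood ratio of $P'$ to $P$ has second moment
$$\exp\big(\lambda\mathbb E[h(M_0)^2|W_n\oplus\check M_0|]\big)=e^{c^2}.$$
The total variation distance between the two laws of $\Xi\cap W_n$ is thus at most $\frac12(e^{c^2}-1)^{1/2}\le c$. Under $P$, the interval therefore contains both parameter values with probability at least $1-2\alpha-c$. □

Convexity is essential. For finite unions of convex bodies and $j<d$, the supremum in (5) is infinite. The proof of (a) then shows that an honest interval contains any given value above $\theta_j$ with probability at least $1-\alpha$.

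## 4 An interval based on the empirical covariance

A large convex grain leaves a long segment in $\Xi$, however it is covered by other grains. If no long segment is seen, separated subwindows can be treated as independent, provided that we allow for large grains which happened to miss the window.

### 4.1 Construction and coverage

Fix $j\in\{0,\dots,d\}$ and integers $k=k_n\ge3$ with $k_n\to\infty$ and $\log k_n/\log n\to0$. Put
$$N=k^d,\qquad t=n/k^2,\qquad\varepsilon=7N^{-1/6},\qquad\beta=\alpha-\varepsilon,\qquad g=\gamma_j(n-2t)^{j-d}.$$
Divide $W_n$ into $N$ equal cubes, and let $Q_1,\dots,Q_N$ be the concentric cubes of side $s=n/k-2t$. Write $A_i=A(Q_i)$, $A=\sum_iA_i$ and $\widehat q=A/(Ns^d)$. For $j<d$, take $\Phi=\Phi_j$, $S_i=S(Q_i)$, $b=\binom djt^j$ and
$$\widehat\theta=\frac{\sum_iS_i}{A},\qquad\widehat\tau=\frac{\big(\sum_i(S_i-\widehat\theta A_i)^2\big)^{1/2}}{(1-\varepsilon)A},\qquad\widehat e=\frac{b\sqrt{2N/\varepsilon}}{A}.$$
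For $j=d$, take $\widehat\theta=-\log\widehat q$, $\widehat\tau=0$ and $\widehat e=\varepsilon$.

Let $G$ be the event that $\widehat q\ge2\varepsilon$ and that $\Xi\cap W_n$ contains no segment of length $t/2$. If $\varepsilon<\alpha/2$ and $G$ occurs, define
$$I_n=\Big[\,\widehat\theta-\widehat e-z_\beta\widehat\tau,\ \ \widehat\theta+\widehat e+\max_{\beta\le u\le1}\big(z_u\widehat\tau+g\log(u/\beta)\big)\Big]. \tag{10}$$
Otherwise put $I_n=[0,\infty)$.

Let $\Xi'$ be the model formed by the particles of diameter at most $t$. Denote its $j$th parameter by $\theta'$ and its porosity by $q'$. Let $m$ be the expected number of the other particles that meet $[t,n-t]^d$. By (6),
$$\theta'\le\theta_j\le\theta'+gm. \tag{11}$$

We use the following theorem of Shao (2005). If $Z_1,\dots,Z_N$ are independent, identically distributed, centred and nondegenerate, the distribution function of $\sum_iZ_i/(\sum_iZ_i^2)^{1/2}$ differs from the standard normal one by at most $25N^{-1/2}\mathbb E|Z_1|^3/(\mathbb EZ_1^2)^{3/2}$.

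**Lemma 3.** *Let $\varepsilon<\alpha/2$ and $P\in\mathcal M$. Then $P(G)\le e^{-m}$, and for $u\in[\varepsilon,1]$,*
$$P\big(G,\ |\widehat\theta-\theta'|>z_u\widehat\tau+\widehat e\,\big)\le e^{-m}(u+\varepsilon).$$

*Proof.* Suppose that a particle of diameter greater than $t$ contains a point of $[t,n-t]^d$. It then contains a segment of length $t/2$ starting at that point, and this segment lies in $W_n$. So $G$ is contained in the event $H$ that there is no such particle. The event $H$ has probability $e^{-m}$ and is independent of $\Xi'$. On $H$, all subwindow statistics equal those of $\Xi'$. It therefore suffices to show, with the statistics computed from $\Xi'$, that
$$P\big(\widehat q\ge2\varepsilon,\ |\widehat\theta-\theta'|>z_u\widehat\tau+\widehat e\,\big)\le u+\varepsilon.$$

No particle of $\Xi'$ meets two subwindows, so their contents are independent. In particular $\operatorname{Var}\widehat q\le q'/N$. If $q'<\varepsilon$, then $P(\widehat q\ge2\varepsilon)\le1/(N\varepsilon)\le\varepsilon$. Hence we may assume $q'\ge\varepsilon$.

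Let $j=d$. We have $P(|\widehat q-q'|>\varepsilon^2)\le1/(N\varepsilon^4)\le\varepsilon$. If $|\widehat q-q'|\le\varepsilon^2$ and $\widehat q\ge2\varepsilon$, then $|\log\widehat q-\log q'|\le\varepsilon$, as required.

Let $j<d$ and $Z_i=S_i-\theta'A_i$, so that $\sum_iZ_i=(\widehat\theta-\theta')A$. A particle of $\Xi'$ fits into a cube of side $t$. Thus Lemma 1 applies to $\Xi'$ with the present $b$ and with $v=v(Q_1)$ computed for $\Xi'$. If $v<b^2$, Chebyshev's inequality gives $P(|\sum_iZ_i|>b\sqrt{2N/\varepsilon})\le\varepsilon$, which suffices. If $v\ge b^2$, then
$$\frac{\mathbb E|Z_1|^3}{(\mathbb EZ_1^2)^{3/2}}\le\frac{(\mathbb EZ_1^4)^{1/2}}{\mathbb EZ_1^2}\le\frac{\sqrt{20}}{\varepsilon^2}.$$
Since $50\sqrt{20}<7^3$, Shao's theorem shows that $|\sum_iZ_i|\le z_u(\sum_iZ_i^2)^{1/2}$ with probability at least $1-u-\varepsilon$. The triangle inequality and $\sum_iA_i^2\le s^dA$ give
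$$\Big|\Big(\sum_iZ_i^2\Big)^{1/2}-(1-\varepsilon)A\widehat\tau\Big|\le|\widehat\theta-\theta'|\Big(\sum_iA_i^2\Big)^{1/2}\le\frac{|\sum_iZ_i|}{\sqrt{N\widehat q}}. \tag{12}$$
As $z_u\le\varepsilon^{-1/2}$, we have $z_u/\sqrt{N\widehat q}\le\varepsilon$ when $\widehat q\ge2\varepsilon$. Combining these inequalities yields $|\widehat\theta-\theta'|\le z_u\widehat\tau$. □

### 4.2 Asymptotic length

Convergence of intervals means convergence of their endpoints in probability.

**Theorem 2.** *The interval $I_n$ is honest for $\theta_j$, for every $n$. If $\mathbb ED^{d+\delta}<\infty$ for some $\delta>0$, the following limits hold.*

*(a) For $j<d/2$,*
$$n^{d/2}(I_n-\widehat\theta)\to[-z_\alpha\sigma_j,\ z_\alpha\sigma_j].$$

*(b) For $j=d/2$,*
$$n^{d/2}(I_n-\widehat\theta)\to\Big[-z_\alpha\sigma_j,\ \max_{\alpha\le u\le1}\big(z_u\sigma_j+\gamma_j\log(u/\alpha)\big)\Big].$$

*(c) For $j>d/2$,*
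$$n^{d-j}(I_n-\theta_j)\to\big[0,\ \gamma_j\log(1/\alpha)\big].$$

*In cases (a) and (b), $n^{d/2}(\widehat\theta-\theta_j)$ converges in distribution to $\mathcal N(0,\sigma_j^2)$.*

*Proof.* The interval can fail only if $\varepsilon<\alpha/2$ and $G$ occurs. If $e^{-m}\le\beta$, this has probability at most $\beta$. Otherwise put $u=\beta e^m\in[\beta,1]$. By (11) and $z_u\le z_\beta$, the inequality $|\widehat\theta-\theta'|\le z_u\widehat\tau+\widehat e$ implies $\theta_j\in I_n$. Lemma 3 bounds the probability of failure by $e^{-m}(u+\varepsilon)\le\alpha$.

Now assume the moment condition, and choose $a$ with $d/(d+\delta)<a<1$. The expected number of particles of diameter greater than $n^a$ that meet $W_n$ is at most
$$\lambda\mathbb E\big[(n+D)^d\,\mathbf 1(D>n^a)\big]=O\big(n^{d-a(d+\delta)}+n^{-a\delta}\big)\to0.$$
Since $t\ge n^a$ eventually, $m\to0$. Hence $\theta_j-\theta'=o(n^{j-d})$, and we may compute the subwindow statistics from $\Xi'$.

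Suppose that the particles of diameter at most $n^a$ cover a segment of length $t/2$ in $W_n$. Round its endpoints to points of $\mathbb Z^d\cap W_n$. For large $n$, the resulting segment has length at least $t/3$, and each of its points is within $\sqrt d$ of such a particle. On any fixed lattice segment of this length, take $L=\lfloor t/(6n^a)\rfloor$ points at spacing $2n^a$. The balls of radius $\sqrt d$ around them are missed by these particles independently, each with probability at least $q_1=\exp(-\lambda\mathbb E|M_0\oplus B_{\sqrt d}(o)|)>0$. The probability of a covered segment is therefore at most $(n+1)^{2d}(1-q_1)^L$, which tends to zero because $L=n^{1-a-o(1)}$.

Since $q'\to q$ and $\operatorname{Var}\widehat q\le1/N$, both $\widehat q$ and $A/n^d$ tend to $q$ in probability. Hence $P(G)\to1$, and the case $j=d$ follows. For $j<d$ we have $g\sim\gamma_jn^{j-d}$ and
$$\widehat e=O_P\big(n^{j-d}k^{7d/12-2j}\big)=o_P\big(n^{j-d}+n^{-d/2}\big).$$

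Let $d/2<j<d$. With $v$ and $Z_i$ as in Lemma 3,
$$Nv\le n^d\lambda\mathbb E\big[V_j(M_0)^2\mathbf 1(D\le t)\big]=O(n^dt^{2j-d}).$$
By (8) and (12),
$$|\widehat\theta-\theta'|+\widehat\tau=O_P\big(n^{j-d}k^{d-2j}\big). \tag{13}$$
This proves (c).

Let $j\le d/2$, so that $\mathbb EV_j(M_0)^2<\infty$. If $\theta_j=0$, then $\widehat\theta=\widehat\tau=\sigma_j=0$ and the claims are immediate. Otherwise Lemma 2 gives $\mathbb EZ_1^2\sim q^2\sigma_j^2s^d$ with $\sigma_j>0$. Both $v$ and $b^2$ are $O(s^d)$, so $\mathbb EZ_1^4=O(s^{2d})$ by (8). Lyapunov's theorem and Chebyshev's inequality yield
$$n^{-d/2}\sum_iZ_i\Longrightarrow\mathcal N(0,q^2\sigma_j^2),\qquad n^{-d}\sum_iZ_i^2\to q^2\sigma_j^2\ \text{ in probability}.$$
This gives the normal limit, and (12) gives $n^{d/2}\widehat\tau\to\sigma_j$. Substitution in (10) proves (a) and (b). □

By Theorem 1(a), no honest sequence can exclude an interior point of the limit interval in (c) with probability tending to one. With randomization, the whole bound of Theorem 1(a) is attained.

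**Corollary 1.** *Let $j>d/2$. There are honest randomized intervals $I_n^*$ such that, whenever $\mathbb ED^{d+\delta}<\infty$ for some $\delta>0$,*
$$P\big(\theta_j+y\gamma_jn^{j-d}\notin I_n^*\big)\to\begin{cases}1,&y<0,\\ \min(1,\alpha e^y),&y>0.\end{cases}$$
*No honest sequence has a larger upper limit at any $y\ne0$.*

*Proof.* Let $\xi$ be uniform on $(0,1)$ and independent of $\Psi$. Replace (10) by the possibly empty interval
$$I_n^*=\big[\widehat\theta-\widehat e-z_\varepsilon\widehat\tau,\ \widehat\theta+\widehat e+z_\varepsilon\widehat\tau+g\log(\xi/(\alpha-2\varepsilon))\big].$$
By (11), failure requires $G$ together with either $|\widehat\theta-\theta'|>z_\varepsilon\widehat\tau+\widehat e$ or $\xi<(\alpha-2\varepsilon)e^m$. By Lemma 3 these events have probabilities at most $2\varepsilon$ and $\alpha-2\varepsilon$. Since $z_\varepsilon=O(\sqrt{\log k})$, (13) gives $z_\varepsilon\widehat\tau=o_P(n^{j-d})$. The endpoints of $n^{d-j}(I_n^*-\theta_j)$ thus tend to $0$ and $\gamma_j\log(\xi/\alpha)$, which gives the limits. The last assertion is Theorem 1(a). □

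## 5 Arbitrary grain distributions

If many long grains cross the window, the interval (10) is uninformative. The subwindows are then dependent, but the boundary of a convex grain meets only a small fraction of them. This suffices for an upper confidence bound on $v(W_n)$.

We use the range of the subwindow estimates; for independent subsamples, compare Kuchibhotla *et al.* (2024). We also need the inequality of Finner (1992). If events $E_i$ are determined by finitely many independent random elements, each of which enters at most $\Delta$ of the events, then $P(\bigcap_iE_i)\le\prod_iP(E_i)^{1/\Delta}$.

**Lemma 4.** *Let $\Phi=\sum_{j<d}c_j\Phi_j$ be as in Section 2.2, let $b_n=\sum_{j<d}c_j\binom djn^j$, and let $\eta\in(0,1)$. There is a function $\widehat u_n(\eta)\in[0,\infty]$ of $\Xi\cap W_n$ such that, for every $P\in\mathcal M$,*
$$P\big(\sqrt{v(W_n)}\le\widehat u_n(\eta)\big)\ge1-\eta\ \text{ for all }n,\qquad\widehat u_n(\eta)=O_P\big(b_n+\sqrt{v(W_n)}\big).$$

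*Proof.* For an integer $k$, divide $W_n$ into $k^d$ equal cubes $Q_i$, now without gaps. Let $R_k$ be the difference between the largest and the smallest ratio $S(Q_i)/A(Q_i)$, with $R_k=\infty$ if some $A(Q_i)$ vanishes. We first show that
$$P\Big(\sqrt{v(W_n)}>k^db_n+9q^{-3}n^dR_k\Big)\le2\exp\Big(-\frac{kq^4}{320\,d\,2^d}\Big). \tag{14}$$
Put $v=v(Q_1)$. Minkowski's inequality gives $\sqrt{v(W_n)}\le k^d\sqrt v$, so we may assume $v\ge b_n^2$.

For $Z=Z(Q_i)$, Lemma 1 then gives $\mathbb EZ^4\le20v^2$. By Hölder's inequality,
$$\mathbb EZ_+=\tfrac12\mathbb E|Z|\ge\tfrac12(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}.$$
The Paley–Zygmund inequality, applied to $Z_+$ and likewise to $Z_-$, yields
$$\min\{P(Z\ge y),\,P(Z\le-y)\}\ge q^4/320,\qquad y=q^3\sqrt v/18. \tag{15}$$

For a particle $K$, let $J(K)$ be the set of those $i$ for which $\partial K$ meets the interior of $Q_i$. We claim that $J(K)$ has at most $\Delta=d2^dk^{d-1}$ elements. For each $i\in J(K)$, choose a point $x_i\in\partial K\cap\operatorname{int}Q_i$, an outer unit normal $u_i$ at $x_i$, and a vector $\omega_i\in\{-1,1\}^d$ in the same closed orthant as $u_i$. If another cube $Q_{i'}$ with $i'\in J(K)$ were a translate of $Q_i$ by a positive multiple of $\omega_i$, then $\langle x_{i'}-x_i,u_i\rangle>0$, contradicting convexity. So each diagonal chain of cubes in direction $\omega$ contains at most one $i\in J(K)$ with $\omega_i=\omega$. There are $k^d-(k-1)^d\le dk^{d-1}$ chains in each direction, which proves the claim.

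Let $Z_i^\circ$ be the value of $S(Q_i)-\theta A(Q_i)$ computed from the particles with $i\in J(K)$ only, with $\theta$ unchanged. Any other particle either misses the interior of $Q_i$ or covers it. In the latter case $S(Q_i)=A(Q_i)=0$ almost surely. Hence $Z(Q_i)=Z_i^\circ$ almost surely whenever $A(Q_i)>0$ or $Z(Q_i)\ne0$. In particular, (15) holds for $Z_i^\circ$.

The restrictions of $\Psi$ to the classes $\{K:J(K)=J\}$ are independent, and each enters at most $\Delta$ of the $Z_i^\circ$. By Finner's inequality, outside an event whose probability is at most the right side of (14), some $Z_i^\circ$ is at least $y$ and another is at most $-y$. Then $R_k\ge2y/|Q_1|$, which proves (14).

It remains to remove the unknown $q$. Put $\bar q=A(W_n)/n^d$, and set $\widehat u_n(\eta)=\infty$ if $\bar q=0$. Otherwise let $\widehat l$ be the least positive integer $l$ with $2^{-l}\le\eta\bar q/2$, and define
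$$k(l)=\big\lceil320\,d\,2^d16^l\log(2^{l+2}/\eta)\big\rceil,\qquad\widehat u_n(\eta)=k(\widehat l)^db_n+9\cdot8^{\widehat l}n^dR_{k(\widehat l)}.$$
By Markov's inequality, $2^{-\widehat l}\le q$ with probability at least $1-\eta/2$. For every $l\ge1$ with $2^{-l}\le q$, the right side of (14) at $k=k(l)$ is at most $\eta2^{-l-1}$. Summation over $l$ proves the first assertion.

For fixed $P$ we have $\bar q\to q>0$, so $\widehat l$ is bounded in probability. For fixed $k$, we have $A(Q_i)/|Q_i|\to q$ and $\mathbb EZ(Q_i)^2\le2v(W_n)$. Thus $n^dR_k=O_P(\sqrt{v(W_n)})$, and the second assertion follows. □

For $j<d$ and $\Phi=\Phi_j$, let $J_n$ be the interval with endpoints
$$\frac{S(W_n)\pm2\alpha^{-1/2}\,\widehat u_n(\alpha/2)}{A(W_n)},$$
or $\mathbb R$ if $A(W_n)=0$. Define the model-dependent rate
$$\ell_n=n^{j-d}+n^{-d}\sqrt{v(W_n)}.$$
By (4), $\ell_n=O(n^{(j-d)/2})$ for every model. As in Cai *et al.* (2013), we compare $J_n$ with all honest intervals, including those designed for the particular model at hand.

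**Theorem 3.** *Let $j<d$. The interval $J_n$ is honest for $\theta_j$, and $|J_n|=O_P(\ell_n)$ for every $P\in\mathcal M$. Suppose that $j\in\{0,1,d-1\}$ or that $\mathbb EV_j(M_0)^2<\infty$. Then there is $c=c(P,\alpha)>0$ such that every honest interval $I$ based on $\Xi\cap W_n$ satisfies*
$$P(|I|\ge c\,\ell_n)\ge\tfrac12-\alpha,\qquad n\ge1.$$

*Proof.* By (8), $P(|Z(W_n)|>2\sqrt{v(W_n)/\alpha})\le\alpha/2$. Lemma 4 now gives the coverage and the order of the length.

By Theorem 1(a), $|I|\ge y\gamma_jn^{j-d}$ with probability at least $1-\alpha-\alpha e^y$. In view of this and Theorem 1(b), it suffices to prove
$$n^{-2d}v(W_n)=O\big(w_n+n^{2j-2d}\big). \tag{16}$$
If $\theta_j=0$, the left side vanishes. Otherwise $w_n\ge w_1n^{-d}>0$, because $|W_n\oplus\check K|\le n^d|W_1\oplus\check K|$. This proves (16) when $\mathbb EV_j(M_0)^2<\infty$, since then $v(W_n)=O(n^d)$.

In general, put $H(K)=\sup_xV_j((K+x)\cap W_n)$. By (4),
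$$v(W_n)\le n^d\lambda\mathbb E[H(M_0)V_j(M_0)].$$
Let $\lesssim$ denote an inequality up to a factor depending only on $d$. By John's theorem, $K$ lies between a rectangular box with sides $a_1\ge\dots\ge a_d\ge0$ and a homothetic copy of that box with ratio $d^{3/2}$. Therefore $V_i(K)$ is comparable to $a_1\cdots a_i$, and
$$H(K)\lesssim\prod_{i\le j}\min(a_i,n),\qquad|W_n\oplus\check K|\lesssim\prod_{i\le d}\max(a_i,n).$$
If $a_{j+1}\le n$, then $H(K)|W_n\oplus\check K|\lesssim n^dV_j(K)$. If $a_{j+1}>n$, then $H(K)V_j(K)\lesssim n^{j-1}V_{j+1}(K)$. Consequently
$$n^{-2d}v(W_n)\lesssim w_n+\theta_{j+1}n^{j-1-d}.$$
The last term is $O(n^{-d})=O(w_n)$ for $j\le1$, and it is $O(n^{2j-2d})$ for $j=d-1$. □

## 6 Means of valuation fields

Consider now the fields of Pantle *et al.* (2010, Section 4). Let $K_0\subset B_r(o)$ be a convex test set, where $r>0$. Let $f$ be a measurable additive functional on the convex ring, with $f(\emptyset)=0$ and $|f|\le c_f$ on the compact convex subsets of $K_0$. Put
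$$Y(x)=f((\Xi-x)\cap K_0),\qquad\mu=\mathbb EY(o),\qquad\rho=\frac{\mu-f(K_0)}{q}.$$
If $N_x$ particles meet $B_r(x)$, inclusion–exclusion gives
$$|Y(x)-f(K_0)|\le c_f2^{N_x}. \tag{17}$$

**Theorem 4.** *(a) Let $P\in\mathcal M$ satisfy $\mu\ne f(K_0)$. No honest sequence of intervals for $\mu$ has length tending to zero in $P$-probability. If any sequence of intervals $I_n$ converges to $\{\mu\}$ in $P$-probability, then*
$$\inf_{P'\in\mathcal M}P'(\mu(P')\in I_n)\to0.$$

*(b) There are honest intervals for $\rho$ whose length is $O_P(n^{-1/2})$ for every $P\in\mathcal M$, and $O_P(n^{-1})$ if $\mathbb E|M_0\oplus B_1(o)|^2<\infty$.*

*Proof.* (a) Fix $m>0$ and $n$. Obtain $P'$ by adding an independent Poisson process of balls of radius $R$, with intensity $m/|W_n\oplus B_R(o)|$. As $R\to\infty$, the expected number of added balls containing $B_r(o)$ tends to $m$. The expected number of other added balls meeting $B_r(o)$ tends to zero. By (17),
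$$\mu(P')-f(K_0)\to e^{-m}(\mu-f(K_0)).$$
We can thus choose $R$ so that $|\mu(P')-\mu|\ge\delta$, where $\delta=\frac12(1-e^{-m})|\mu-f(K_0)|$. With probability $e^{-m}$ no added ball meets $W_n$, so
$$P'(\mu(P')\notin I_n)\ge e^{-m}P\big(I_n\subset(\mu-\delta,\mu+\delta)\big).$$
For honest intervals this gives $P(|I_n|<\delta)\le\alpha+\alpha e^m$, which is less than one for small $m$. The second assertion follows by letting $n\to\infty$ and then $m\to0$.

(b) For $n\le2r$ use the whole line. Otherwise put $W'=[r,n-r]^d$ and
$$U(x)=Y(x)-f(K_0)-\rho\mathbf 1(x\notin\Xi),\qquad T=\int_{W'}U(x)\,dx.$$
Then $\mathbb EU(x)=0$. The estimator $\widehat\rho=\int_{W'}(Y(x)-f(K_0))\,dx/A(W')$ satisfies $\widehat\rho-\rho=T/A(W')$. Let $a=\lambda\mathbb E|M_0\oplus B_r(o)|$. Since $\mathbb E2^{N_x}=e^a$ and $q\ge e^{-a}$, (17) gives $|\rho|\le c_fe^{2a}$ and $|U(x)|\le2c_fe^{2a}2^{N_x}$.

Keeping the constant $\rho$ fixed, define
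$$\psi_p(x;K_1,\dots,K_p)=\sum_{J\subset\{1,\dots,p\}}(-1)^{p-\#J}\,\mathbb EU\Big(x;\Psi+\sum_{i\in J}\delta_{K_i}\Big).$$
The Fock space identity of Last and Penrose (2011, Theorem 1.1) states that
$$\mathbb ET^2=\sum_{p\ge1}\frac1{p!}\int\Big(\int_{W'}\psi_p(x;\cdot)\,dx\Big)^2d\Lambda^p.$$
The kernel $\psi_p$ vanishes if some $K_i$ misses $B_r(x)$. It also vanishes if all $K_i$ contain $B_r(x)$: the terms with $J\ne\emptyset$ are then zero, and the remaining term is $\pm\mathbb EU(x)=0$. Therefore
$$|\psi_p|\le2c_fe^{3a}3^p\sum_{i=1}^p\mathbf 1\big(x\in\partial K_i\oplus B_r(o)\big)\prod_{l\ne i}\mathbf 1\big(x\in K_l\oplus B_r(o)\big).$$
With $v^*=\int|W'\cap(\partial K\oplus B_r(o))|^2\,\Lambda(dK)$, Minkowski's inequality gives
$$\mathbb ET^2\le4c_f^2e^{6a}v^*\sum_{p\ge1}\frac{9^pp^2a^{p-1}}{p!}\le36c_f^2e^{24a}v^*. \tag{18}$$

We bound $v^*$ by the reflection argument of Hug *et al.* (2016, Lemma 3.6). Let $\pi_K$ be the metric projection onto $K$, and put
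$$O=\{y:0<|y-\pi_K(y)|\le r,\ \pi_K(y)\in W_n\}.$$
A point of $W'\cap(\partial K\oplus B_r(o))$ outside $K$ belongs to $O$. Such a point in the interior of $K$ belongs to the image of $O$ under the 1-Lipschitz map $y\mapsto2\pi_K(y)-y$, as one sees by reflecting it in a nearest boundary point. The local Steiner formula thus shows that $v^*\le v(W_n)$ for
$$\Phi=2\sum_{j<d}\kappa_{d-j}r^{d-j}\Phi_j.$$

Let $\widetilde q$ be the fraction of points $x\in W'$ with $B_r(x)\cap\Xi=\emptyset$. Its mean is $e^{-a}$, so $e^a\le3/(\alpha\widetilde q)$ with probability at least $1-\alpha/3$. By (18), Chebyshev's inequality and Lemma 4, the interval
$$\widehat\rho\ \pm\ 6c_f\sqrt{3/\alpha}\,\Big(\frac3{\alpha\widetilde q}\Big)^{12}\frac{\widehat u_n(\alpha/3)}{A(W')}$$
is honest, where it is read as $\mathbb R$ if $\widetilde q=0$. Since $\widetilde q\to e^{-a}$ in probability and $b_n=O(n^{d-1})$, its length is $O_P(n^{-1}+n^{-d}\sqrt{v(W_n)})$. Finally, $v(W_n)=O(n^{2d-1})$ by (4), and $v(W_n)=O(n^d)$ under the second moment condition. □

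The proof of (a) adds only balls of one radius. The conclusion therefore persists among isotropic models with bounded grains, as long as no bound is prescribed.

The rate $1/n$ in (b) cannot be improved in general. For $f=V_{d-1}$ and a ball $K_0$, the mean value formulae give $\rho=\theta_{d-1}|K_0|-V_{d-1}(K_0)$, so Theorem 1(a) applies.

For the local Euler characteristic used by Pantle *et al.* (2010, Section 6), that is, $f=V_0$ and $K_0=B_r(o)$, Steiner's formula gives
$$\rho=-1+\sum_{j<d}\kappa_{d-j}r^{d-j}\,\frac{\overline V_j(\Xi)}{1-\overline V_d(\Xi)}.$$
Using $d$ distinct radii, each with error probability $\alpha/d$, we obtain simultaneous honest intervals for all ratios $\overline V_j(\Xi)/(1-\overline V_d(\Xi))$, $j<d$, with the lengths stated in (b). Isotropy is not needed.

## 7 Examples and limitations

For $d\le3$ all constants $\gamma_j$ equal one. Table 1 summarizes Theorem 2 in these dimensions.

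Table 1: Asymptotic length of the interval (10) when $\mathbb ED^{d+\delta}<\infty$.

| | $\theta_0$ | $\theta_1$ | $\theta_2$ | $\theta_3$ |
|---|---|---|---|---|
| $d=2$ | $2z_\alpha\sigma_0n^{-1}$ | order $n^{-1}$ | $\log(1/\alpha)$ | |
| $d=3$ | $2z_\alpha\sigma_0n^{-3/2}$ | $2z_\alpha\sigma_1n^{-3/2}$ | $\log(1/\alpha)\,n^{-1}$ | $\log(1/\alpha)$ |

The planar boundary length is the critical case. The function maximized in Theorem 2(b) is concave in $\log u$, since Mills' ratio is decreasing. Its maximum is at $u=\alpha$ exactly when $\sigma_1\ge2\varphi(z_\alpha)/\alpha$, where $\varphi$ is the standard normal density. For $\alpha=0.05$, the honest interval thus has the Gaussian length whenever $\sigma_1\ge2.34$.

The area fraction behaves quite differently. In the disc model simulated by Pantle *et al.* (2010) it equals $0.5$. The corresponding honest 95% interval converges to $[0.5,0.975]$, and no honest procedure can consistently exclude a point inside this range.

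As an example for Theorem 3, take planar segments with $P(D>x)\sim x^{-p}$, where $1<p<2$. The second moment condition fails, and for $j=1$ the quantity $w_n$ is of order $\mathbb E[D^2/(n^2+nD)]$, hence of order $n^{-p}$. The optimal honest length for $\theta_1$ is therefore of order $n^{-p/2}$, and $J_n$ attains it without knowledge of $p$.

Three limitations remain. For $j\le d/2$ we have proved optimality of the order of the length, but not of its constant. For $2\le j\le d-2$, which requires $d\ge4$, our optimality statements need a moment condition. Finally, although coverage holds in every cube, the finite-sample corrections are so conservative that the intervals become informative only in extremely large windows. Constants suitable for images of ordinary size would require further work.
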